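# The Approximation Threshold of Negative-Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust classification models become nonconvex when the margin is negative. Iwata, Nakatsukasa and Takeda showed that the extended Fisher discriminant analysis can nevertheless be solved globally. We determine how well every other law-invariant convex uncertainty model can be optimized. To each model we attach a constant $\gamma$: the largest factor by which its measure of spread can grow when parts of a distribution are replaced by normal distributions with the same means and variances. We prove that $\gamma$ is the exact approximation threshold for the Fisher ratio of the model at a negative margin. Every factor above $\gamma$ is attained in randomized polynomial time, by a method whose candidate classifiers do not depend on the model. No factor below $\gamma$ is attainable under the randomized exponential time hypothesis. Finally, $\gamma=1$ if and only if the model depends only on the class means and covariances. These are therefore the only models that admit efficient global optimization.

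## 1 Introduction

In the framework of Takeda, Mitsugi and Kanamori [28], a linear classifier maximizes its worst-case margin over an uncertainty set built from the samples. One ellipsoid gives Fisher discriminant analysis (FDA), two ellipsoids give the minimax probability machine, and reduced convex hulls give $\nu$-SVM. Once the origin is interior to the set, the best margin is negative and the problem is nonconvex.

Iwata, Nakatsukasa and Takeda solved this nonconvex problem globally for one ellipsoid [16], and later for two [17]. For other models, such as the extended $\nu$-SVM [24], one relies on local search or on exponential-time methods. This raises two questions: which models can be optimized globally, and how close can one come for the rest?

We answer both for all models that measure the spread of the scores by a convex, positively homogeneous functional $D$ of their distributions in the two classes. The objective is the Fisher ratio of the model at a prescribed negative margin. The answer is a constant $\gamma(D)\in[1,\infty]$ defined by one-dimensional distributions alone.

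The first result is a rigidity theorem: $\gamma(D)=1$ exactly when $D$ is a function of the two class variances (Theorem 3.1).

The second result is a randomized polynomial-time algorithm with ratio arbitrarily close to $\gamma(D)$ (Theorem 4.1). It builds a list of candidates without consulting $D$, so the same procedure is optimal for all models. The difficulty is that $D$ may depend on the quantiles at all $\Theta(\log m)$ scales of a sample of size $m$, and one rounded vector must be good at every scale. We obtain such a vector from the Gaussian correlation inequality.

The third result is the matching lower bound (Theorem 5.1). It assumes the randomized exponential time hypothesis (ETH): no bounded-error algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$. Together, the three results show that the tractability discovered in [16, 17] extends to no model that uses more than two moments.

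The closest earlier work concerns quadratic maximization over a norm ball, which corresponds to equal class means. For $L^p$ with $p>2$, the threshold is known to be the $L^p$ norm of a standard normal variable. Gaussian rounding of a convex relaxation attains it [9], and improving on it is NP-hard [13]. For general symmetric norms, Bhattiprolu, Lee and Naor [6] give approximation factors controlled by the type-2 constant, without matching constants in the lower bounds. Inapproximability is also known for polytopes [7] and, recently, for $L^1$ [4]. To our knowledge, neither a sharp threshold for general $D$ nor the characterization of the tractable models was known. Here $D$ need not be smooth or even. Our algorithm has a large exponent and is intended to locate the threshold, not for practical use.

Section 2 defines the models and the constant $\gamma(D)$. Section 3 proves the rigidity theorem, Section 4 develops the algorithm, and Section 5 proves the lower bound. Section 6 evaluates the threshold for specific models.

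## 2 Problem Setting

The samples are $(x_i,y_i)\in\mathbb Q^n\times\{+1,-1\}$ for $i=1,\dots,m$, where $m\ge3$. Let $\bar x_\pm$ and $\Sigma_\pm$ be the class means and covariance matrices, and put
$$c=\bar x_+-\bar x_-,\qquad A=\Sigma_++\Sigma_-,\qquad \tilde x_i=x_i-\bar x_{y_i}.$$
We assume that $A$ is nonsingular, since otherwise the ratio (2.2) below is unbounded.

### 2.1 Law-invariant models

A *pair* $Z=(Z_+,Z_-)$ consists of two bounded random variables of mean zero on an atomless probability space. Operations and order relations on pairs are componentwise, and $\|Z\|_\infty$ is the larger of the two sup norms. Adapting [25], we call a function $D$ on pairs a *deviation* if

- $D(Z)$ depends only on the laws of $Z_+$ and of $Z_-$;
- $D$ is convex and positively homogeneous;
- there is a constant $C$ with $0<D(Z)\le C\|Z\|_\infty$ for all $Z\ne0$.

For $w\in\mathbb R^n$, let $Z_\pm(w)$ be the centered score $\tilde x_i^\top w$ of a uniformly random sample of class $\pm1$. The model defined by $D$ is
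$$\max_{\|w\|=1}\ c^\top w-\kappa D(Z(w)).\tag{2.1}$$
The objective equals $\min_{x\in\mathcal U^\kappa}x^\top w$ for a compact convex set $\mathcal U^\kappa$, so this is an instance of the framework of [28]; see also [11]. The extended FDA is the case $D(Z)^2=\mathrm{Var}\,Z_++\mathrm{Var}\,Z_-$, where $D(Z(w))=\|A^{1/2}w\|$.

For a rational $r>0$, the *extended Fisher ratio* is
$$\kappa^*=\max_{w\neq0}R(w),\qquad R(w)=\frac{c^\top w+r\|w\|}{D(Z(w))}.\tag{2.2}$$
Thus $\kappa^*$ is the largest $\kappa$ for which (2.1) attains the margin $-r$. For FDA, setting $r=0$ gives Fisher's criterion. By the interpretation in [16, Section 3], $\kappa^{*2}/(1+\kappa^{*2})$ is in that model the best worst-case probability of attaining the margin $-r$.

The deviation $D$ is fixed. The input consists of the samples and $r$, and $L$ denotes its length.

### 2.2 The Gaussian constant

For an integrable $Y$ of mean zero and $0\le p\le1$, let
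$$\Lambda_Y(p)=\inf_{t\in\mathbb R}\{pt+\mathbb E(Y-t)_+\}.\tag{2.3}$$
This is the integral of the top $p$-fraction of $Y$. It is concave and nonnegative in $p$, and vanishes at $0$ and $1$. As a function of $Y$ it is convex and $L^1$-continuous.

For variables of mean zero, the *convex order* $Y\le_{\rm cx}Y'$ has the following equivalent definitions [27, Section 3.A]:

- $\mathbb E(Y-t)_+\le\mathbb E(Y'-t)_+$ for all $t$;
- $\Lambda_Y\le\Lambda_{Y'}$;
- some coupling satisfies $Y=\mathbb E[Y'\mid Y]$.

The order is preserved by mixtures and independent sums, and $sY\le_{\rm cx}Y$ for $0\le s\le1$.

Let $G$ be a standard normal variable independent of everything else, and let $G_B$ be $G$ clipped to $[-B,B]$. Then $G_B\le_{\rm cx}G$. Given a pair $Z$, choose a finite partition of the probability space for each component. Let $M$ and $S$ be the conditional mean and conditional standard deviation of $Z$ on the cells. Passing from $Z$ to $M+SG$ makes each cell normal and preserves its first two moments. Define
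$$\gamma(D)=\sup\frac{D(M+SG_B)}{D(Z)},\tag{2.4}$$
where the supremum is over all $Z\ne0$, all finite partitions and all $B>0$. Fine partitions show that $\gamma(D)\ge1$.

The first three parts of the following lemma are standard; see [18].

**Lemma 2.1.** *Every deviation has the following properties.*

1. $|D(Z)-D(Z')|\le C\|Z-Z'\|_\infty$.
2. *If $Z\le_{\rm cx}Z'$, then $D(Z)\le D(Z')$.*
3. *If pairs $Z_j$ converge to a pair $Z$ in $L^1$, then $D(Z)\le\liminf D(Z_j)$.*
4. *Let $M$ be a pair and $S=(S_+,S_-)$ be bounded. If $Y$ is bounded, independent of $(M,S)$, and has mean $0$ and variance $1$, then $D(M+SG_B)\le\gamma(D)\,D(M+SY)$.*

*Proof.* Part 1 follows from subadditivity.

On each cell of a finite partition, realize a bounded variable as a monotone function on an interval. The averages of its equally spaced cyclic shifts converge uniformly to the cell mean. By convexity and part 1, conditioning on a finite partition therefore does not increase $D$. If $Z=\mathbb E[Z'\mid Z]$ componentwise, then $Z$ is a uniform limit of such conditional expectations of $Z'$. This proves part 2.

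For a finite partition $\mathcal P$ we have $D(Z_j)\ge D(\mathbb E[Z_j\mid\mathcal P])\to D(\mathbb E[Z\mid\mathcal P])$. Refining $\mathcal P$ proves part 3.

Part 4 is an instance of (2.4) when $M$ and $S$ take finitely many values. The general case follows from part 1. □

## 3 Probabilistic Characterization of the Moment Models

We first identify the models for which the replacement in (2.4) costs nothing.

**Theorem 3.1.** *A deviation satisfies $\gamma(D)=1$ if and only if $D(Z)$ is a function of $\mathrm{Var}\,Z_+$ and $\mathrm{Var}\,Z_-$.*

*Proof.* Such a function is nondecreasing by Lemma 2.1(2), and the variances of $M+SG_B$ are at most those of $Z$. This proves the "if" part.

Suppose that $\gamma(D)=1$. Fix $Z_-$ and write $F(Y)=D(Y,Z_-)$. We also apply $F$ to densities. It suffices to show that $F$ depends only on the variance, since the other class is treated in the same way.

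*Step 1.* Let $I$ be a bounded open interval centered at $0$. Let $\rho,\rho'$ be probability densities on $I$ of mean zero, both at least $c_0>0$. Suppose that $\rho'-\rho=\varphi'''$ with $\varphi\in C_c^\infty(I)$. We claim that $F(\rho')\le F(\rho)$.

Write $\varphi=\varphi_1-\varphi_2$ with nonnegative $\varphi_1,\varphi_2\in C_c^\infty(I)$. Take a bounded $Y$ with $\mathbb EY=0$, $\mathbb EY^2=1$ and $\mathbb EY^3=6$. By Lemma 2.1(4), with $S_+\in\{0,h\}$ and $S_-=0$, the following *move* does not increase $F$: if the current density dominates $\mathbb E\psi(\cdot\mp hY)$ for some $\psi\ge0$, replace that part by $\mathbb E\psi(\cdot-hG_B)$.

Set $B=h^{-1/2}$, so that $|hG_B|\le\sqrt h$ and $\mathbb EG_B^2=1-O(h^2)$. Taylor expansion gives, uniformly as $h\to0$,
$$\Delta_h:=h^{-3}\,\mathbb E\big[\varphi_1(\cdot-hG_B)-\varphi_1(\cdot-hY)+\varphi_2(\cdot-hG_B)-\varphi_2(\cdot+hY)\big]=\varphi'''+O(h).$$
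For small $h$, all four terms are supported in $I$, and $\rho+s\Delta_h\ge c_0/2$ on $I$ for $0\le s\le1$.

Go from $\rho$ to $\rho+\Delta_h$ in $K$ equal steps. Each step consists of two moves, with $\psi=\varphi_1/(Kh^3)$ and $\psi=\varphi_2/(Kh^3)$. For large $K$, each move removes a density bounded by $c_0/4$, so all moves are allowed. Hence $F(\rho+\Delta_h)\le F(\rho)$. Letting $h\to0$ and using Lemma 2.1(3) proves the claim.

*Step 2.* Let $Y,Y'$ be bounded, with mean zero and the same variance $\sigma^2>0$. The trivial partition gives $F(\sigma G_B)\le F(Y)$ for every $B$.

For $0<\theta<1$, choose $U,U'$ with smooth compactly supported densities, mean zero and variance $\theta^2\sigma^2$, as follows. Obtain $U'$ by smoothing and rescaling $Y'$, in such a way that $U'\to Y'$ in $L^1$ as $\theta\to1$. Let $U$ be a positive multiple of $G_{B_0}+\tau T$, where $T\le_{\rm cx}G$ is independent and has a smooth compactly supported density. If $B_0$ is large and $\tau$ is small, then $U\le_{\rm cx}\theta'\sigma G$ for some $\theta'<1$.

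Choose $I$ containing both supports. Let $\rho$ and $\rho'$ be the laws of $U$ and $U'$ mixed with weight $\epsilon$ of the uniform law on $I$. Their difference is in $C_c^\infty(I)$ and has vanishing moments of orders $0,1,2$. It is therefore a third derivative as in Step 1.

On the compact set $\bar I$ we have $\mathbb E(U-t)_+<\mathbb E(\sigma G-t)_+$. For small $\epsilon$ and large $B$, the same inequality holds between $\rho$ and $\sigma G_B$. Outside $\bar I$, the weak inequality follows from Jensen's inequality. Thus $\rho\le_{\rm cx}\sigma G_B$, and
$$F(\rho')\le F(\rho)\le F(\sigma G_B)\le F(Y).$$
Let $\epsilon\to0$ and then $\theta\to1$. Lemma 2.1(3) gives $F(Y')\le F(Y)$, and symmetry gives equality. □

## 4 An Optimal Method via Gaussian Rounding

**Theorem 4.1.** *Suppose that $\gamma(D)<\infty$. There is a constant $C_D$ such that, for $0<\epsilon\le1/C_D$, Algorithm 4.1 below outputs a list that with probability at least $2/3$ contains a vector $w$ with*
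$$R(w)\ge(1-C_D\epsilon)\,\kappa^*/\gamma(D).$$
*The algorithm does not use $D$. Its running time is $m^{O(\epsilon^{-3}\log(1/\epsilon))}\,\mathrm{poly}(L)$.*

When $D$ can be evaluated in polynomial time, one then selects the best vector in the list. Throughout this section $w^*$ is a unit maximizer of (2.2), and the constants in $O(\epsilon)$ may depend on $D$.

### 4.1 Guessing the score distributions

We enumerate sums of largest scores, as is done in minimum-norm optimization [8]. Choose a grid in $[1/m,1-1/m]$ that contains both endpoints and on which consecutive values of $\ln(p/(1-p))$ differ by at most $\epsilon$. It has $k=O(\epsilon^{-1}\log m)$ points.

**Lemma 4.1.** *Let $Y$ be a component of $Z(w)$, and let $Y'$ have mean zero. If $\Lambda_Y\le\Lambda_{Y'}$ on the grid, then $Y\le_{\rm cx}e^{2\epsilon}Y'$.*

*Proof.* For a nonnegative concave $\Lambda$, the function $\Lambda(p)/p$ is nonincreasing and $\Lambda(p)/(1-p)$ is nondecreasing. Hence $\Lambda$ varies by a factor at most $e^\epsilon$ between consecutive grid points. This gives $\Lambda_Y\le e^{2\epsilon}\Lambda_{Y'}$ on $[1/m,1-1/m]$. The inequality extends to the two remaining intervals, because there $\Lambda_Y$ is linear and $\Lambda_{Y'}$ is concave. □

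**Lemma 4.2.** *One can list $9^k\,\mathrm{poly}(L/\epsilon)$ guesses $(T,u)$, where $u\in\mathbb R$ and $T$ is a pair whose components take at most $k+1$ values, such that one guess satisfies*
$$\begin{gathered}Z(w^*)\le_{\rm cx}T,\qquad D(T)\le(1+O(\epsilon))\,D(Z(w^*)),\\ u\le c^\top w^*,\qquad u+(1-2\epsilon)r\ge(1-O(\epsilon))(c^\top w^*+r).\end{gathered}\tag{4.1}$$

*Proof.* Let $Y$ be a component of $Z(w)$. One of $\Lambda_Y(1/m)$ and $\Lambda_Y(1-1/m)$ equals $\|Y\|_\infty/m$. By concavity, $\Lambda_Y(p)\ge\min(p,1-p)\|Y\|_\infty/m$. So $Y$ dominates a random sign multiplied by $\|Y\|_\infty/m$. Since $A$ is nonsingular, every unit $w$ satisfies
$$D(Z(w))\ge c_D\|Z(w)\|_\infty/m,\qquad 2^{-\mathrm{poly}(L)}\le\|Z(w)\|_\infty\le2^{\mathrm{poly}(L)},\tag{4.2}$$
with a constant $c_D>0$.

If a nonzero component of $Z(w^*)$ has sup norm below $\epsilon\|Z(w^*)\|_\infty/m$, scale it up to that norm. By (4.2), this multiplies $D$ by $1+O(\epsilon)$. A zero component is guessed as zero.

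For a nonzero component $Y$, round the grid values of $\Lambda_Y$ up to integer powers of $e^\epsilon$. The first exponent has $\mathrm{poly}(L/\epsilon)$ possible values, and consecutive exponents differ by at most one. Take the least concave majorant of the rounded values and of $(0,0)$ and $(1,0)$. It equals $\Lambda_{Y'}$ for some $Y'$ with at most $k+1$ values, and $\Lambda_{Y'}\le e^\epsilon\Lambda_Y$. By Lemma 4.1,
$$Y\le_{\rm cx}e^{2\epsilon}Y'\le_{\rm cx}e^{3\epsilon}Y.$$
We use $e^{2\epsilon}Y'$ as the corresponding component of $T$.

To guess $u$, we first exclude cancellation in $c^\top w^*+r$. Let $Z'$ be an independent copy of a pair $Z$. Apply Lemma 2.1(4) with $M=(Z+Z')/2$, $S=(Z-Z')/2$ and a random sign $Y$, so that $M+SY$ has the law of $Z$. Successive conditional expectations give
$$M+SG_3\ \ge_{\rm cx}\ \tfrac12(1+G_3)Z\ \ge_{\rm cx}\ -\mathbf 1_{\{G\le-3\}}Z\ \ge_{\rm cx}\ -\Pr\{G\le-3\}\,Z.$$
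Thus $D(-Z)\le C_1D(Z)$, where $C_1=\gamma(D)/\Pr\{G\le-3\}$. If $c^\top w^*<0$, the inequality $R(w^*)\ge R(-w^*)$ now yields $c^\top w^*+r\ge r/C_1$. If $c^\top w^*\ge0$, this bound is trivial.

It therefore suffices to let $u+r$ range over the numbers $\epsilon re^{j\epsilon}$, $j\ge0$, that do not exceed $r+\|c\|$. □

### 4.2 A relaxation with small covariance

For a guess $(T,u)$, let $\mathcal F$ be the set of $(\bar w,W)$ with
$$W\succeq\bar w\bar w^\top,\qquad \mathrm{tr}\,W=1,\qquad c^\top\bar w\ge u,$$
for which there are distributions $\pi_i$ on the values of $T_{y_i}$ such that
$$\sum_t\pi_i(t)\,t=\tilde x_i^\top\bar w,\qquad \sum_t\pi_i(t)\,t^2\ge\tilde x_i^\top W\tilde x_i,\tag{4.3}$$
and the average of the $\pi_i$ over each class is the law of $T_\pm$.

The set $\mathcal F$ is compact and is described by a semidefinite program. For the guess in (4.1), the coupling definition of the convex order and Jensen's inequality show that $(w^*,w^*w^{*\top})\in\mathcal F$.

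We need a point of $\mathcal F$ whose covariance $\Sigma=W-\bar w\bar w^\top$ has norm of order $1/\log m$. The next lemma plays the role of reweighting in sum-of-squares rounding [3], but uses only $\mathcal F$ itself.

**Lemma 4.3.** *Let $0<\eta<1$. If $(w^*,w^*w^{*\top})\in\mathcal F$, then a point of $\mathcal F$ with $\Sigma\preceq\eta I$ can be found by solving $2^{O(1/\eta)}$ convex programs.*

*Proof.* For a center $v\in\mathbb R^n$, initially $0$, put
$$Q_v=W-\bar wv^\top-v\bar w^\top+vv^\top=\Sigma+(\bar w-v)(\bar w-v)^\top.$$
This matrix is affine in $(\bar w,W)$, so the minimax theorem gives
$$\min_{\mathcal F}\lambda_{\max}(Q_v)=\max_{P\succeq0,\ \mathrm{tr}P=1}\ \min_{\mathcal F}\ \mathrm{tr}(PQ_v).\tag{4.4}$$
If the value is at most $\eta$, the minimizer is the desired point.

Otherwise an optimal $P$ satisfies $(w^*-v)^\top P(w^*-v)>\eta$. Let $f_1,f_2,\dots$ be orthonormal eigenvectors of $P$ in decreasing order of eigenvalue. Then $P$ is a convex combination of the matrices $d^{-1}\sum_{j\le d}f_jf_j^\top$. Writing $t_j=f_j^\top(w^*-v)/\sqrt\eta$, we find a $d$ with
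$$s:=\sum_{j\le d}t_j^2\ge d.$$
Let $n_j$ be an integer nearest to $t_j$, and replace $v$ by $v+\sqrt\eta\sum_{j\le d}n_jf_j$. This decreases $\|w^*-v\|^2$ by at least $\eta(s-d/4)\ge3\eta s/4$.

Call $d+\sum_{j\le d}|n_j|$ the *cost* of this step. Since $|n_j|\le4t_j^2$, the cost is at most $5s$. Initially $\|w^*-v\|^2=1$, so the process stops after a total cost of at most $20/(3\eta)<7/\eta$.

The unknown vector $w^*$ enters only through the integer vectors $(n_1,\dots,n_d)$. A unary encoding shows that there are $2^{O(1/\eta)}$ sequences of such vectors with total cost at most $7/\eta$. We try all of them. □

### 4.3 Rounding at all scales

**Lemma 4.4.** *Let $g$ be a centered normal vector, let $F_1,\dots,F_K$ be nonnegative convex functions with finite means, and let $0<\epsilon\le1$. With probability at least $(\epsilon/8)^K$,*
$$\max\{F_j(g),F_j(-g)\}\le(1+\epsilon)\,\mathbb EF_j(g)\qquad\text{for all }j.$$

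*Proof.* We may assume that $g$ is standard. Let $\Phi$ be the normal distribution function. We use three known facts.

- A convex function of $g$ is at most its mean with probability at least $1/2$ [20].
- The map $E\mapsto\Phi^{-1}(\Pr\{g\in E\})$ is concave under Minkowski combinations of closed convex sets [10].
- For closed convex sets symmetric about the origin, the probability of the intersection is at least the product of the probabilities [26].

Fix $j$ and let $E_t=\{F_j\le t\,\mathbb EF_j\}$. Then $E_1$ has probability at least $\Phi(0)$. By Markov's inequality, $E_7$ has probability at least $6/7>\Phi(1)$. Convexity gives
$$E_{1+\epsilon}\supseteq(1-\epsilon/6)E_1+(\epsilon/6)E_7.$$
Hence $E_{1+\epsilon}$ has probability at least $\Phi(\epsilon/6)\ge1/2+\epsilon/16$. The symmetric convex set $E_{1+\epsilon}\cap(-E_{1+\epsilon})$ then has probability at least $\epsilon/8$. Intersecting over $j$ completes the proof. □

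Set
$$\rho=(\epsilon/8)^{2k},\qquad \eta=\frac{\epsilon^2}{2\ln(4/\rho)}.\tag{4.5}$$

**Lemma 4.5.** *Let $(\bar w,W)\in\mathcal F$ satisfy $\Sigma\preceq\eta I$, and draw $g\sim N(0,\Sigma)$. With probability at least $\rho/2$, one of the two vectors $w=\bar w\pm g$ satisfies*
$$c^\top w\ge u,\qquad \|w\|\ge1-2\epsilon,\qquad D(Z(w))\le e^{3\epsilon}\gamma(D)\,D(T).$$

*Proof.* Generate each component of $T$ by choosing $i$ uniformly in its class and then sampling from $\pi_i$. Let $M$ and $S$ be the conditional mean and standard deviation given $i$. By (4.3), $M=\tilde x_i^\top\bar w$ and $S^2\ge\tilde x_i^\top\Sigma\tilde x_i$. Therefore, when both $i$ and $g$ are random,
$$\tilde x_i^\top(\bar w+g)\le_{\rm cx}M+SG.$$

For each class and each grid point $p$, consider $F(g)=\Lambda_{Z_\pm(\bar w+g)}(p)$. These $2k$ functions are convex and nonnegative. Moving the expectation inside the infimum in (2.3) gives
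$$\mathbb EF(g)\le\Lambda_{M_\pm+S_\pm G}(p).$$

Suppose that the event of Lemma 4.4 occurs, which has probability at least $\rho$. Since $1+\epsilon<e^\epsilon$, for large $B$ both vectors $w=\bar w\pm g$ satisfy $\Lambda_{Z(w)}\le e^\epsilon\Lambda_{M+SG_B}$ on the grid, in both classes. Lemma 4.1 gives $Z(w)\le_{\rm cx}e^{3\epsilon}(M+SG_B)$. The bound on $D(Z(w))$ now follows from (2.4).

The norm $\|\bar w+g\|$ has second moment $1$ and is a $\sqrt\eta$-Lipschitz function of a standard normal vector. Its variance is at most $\eta$, so its mean is at least $1-\epsilon$. By Gaussian concentration, it is below $1-2\epsilon$ with probability at most $e^{-\epsilon^2/(2\eta)}=\rho/4$. The same holds for $\bar w-g$. Finally, choose the sign for which $\pm c^\top g\ge0$. □

### 4.4 Algorithm summary and complexity

**Algorithm 4.1** List candidate classifiers.

1. Enumerate the guesses $(T,u)$ of Lemma 4.2.
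2. For each guess with $\mathcal F\neq\emptyset$, run the search of Lemma 4.3 with $\eta$ from (4.5).
3. For each point found, draw $\lceil4/\rho\rceil$ independent vectors $g\sim N(0,\Sigma)$ and output all vectors $\bar w\pm g$.

*Proof of Theorem 4.1.* For the guess in (4.1), Step 2 succeeds. Step 3 then produces a vector as in Lemma 4.5 with probability at least $1-e^{-2}$. This vector satisfies
$$R(w)\ge\frac{u+(1-2\epsilon)r}{e^{3\epsilon}\gamma(D)D(T)}\ge(1-O(\epsilon))\frac{\kappa^*}{\gamma(D)}.$$
Each of $9^k$, $1/\rho$ and $2^{O(1/\eta)}$ is at most $m^{O(\epsilon^{-3}\log(1/\epsilon))}$.

To work in finite precision, relax the constraints of $\mathcal F$ by $2^{-\mathrm{poly}(L/\epsilon)}$. The relaxed set is bounded, and it contains a ball of radius $2^{-\mathrm{poly}(L/\epsilon)}$ whenever $\mathcal F\ne\emptyset$. The ellipsoid method [12] thus solves both sides of (4.4) to such accuracy in polynomial time. Grid values, spectral decompositions and normal samples are computed to the same accuracy. The budget in Lemma 4.3 has slack, and by (4.2) the resulting additive errors are absorbed in the $O(\epsilon)$ terms. □

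## 5 A Matching Lower Bound

**Theorem 5.1.** *Assume randomized ETH. For every deviation $D$ and every $1\le\alpha<\gamma(D)$, no randomized polynomial-time algorithm computes a number in $[\kappa^*/\alpha,\kappa^*]$ with probability at least $2/3$. This holds even when the two classes have equal size.*

From a 3-SAT formula with $N$ clauses we construct samples divided into cells. If the formula is satisfiable, one direction reproduces a prescribed distribution in every cell, up to a small error in the sup norm. Otherwise every direction looks normal in every cell.

Reductions by local gadgets leave sparse solutions [5], which would violate the second property. We therefore start from a problem on product tensors, as Barak et al. [2] did for the $2\to4$ norm.

### 5.1 A finite witness

Choose $Z$, partitions and $B$ with
$$D(M+SG_B)>\alpha D(Z).\tag{5.1}$$
Realize each component of $Z$ on the unit square, so that the cells are vertical strips and, within a strip, $Z$ depends only on the vertical coordinate. Average over the squares of a $q\times q$ grid, and take the $q$ columns as the new cells. This does not increase $D(Z)$. As $q\to\infty$, the new $M$ and $S$ converge in $L^1$ to the old ones. By Lemma 2.1(3), inequality (5.1) survives for large $q$. By Lemma 2.1(1), we may also make the values rational.

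We thus have $q$ equally likely cells in each class. On cell $\ell$, the variable $Z$ is $\mu_\ell$ plus a uniformly random entry of a vector $z_\ell\in\mathbb Q^q$ with zero sum. Its standard deviation there is $s_\ell=\|z_\ell\|/\sqrt q$.

Let $(a,b)$ be a subgradient at $(1,1)$ of the sublinear function $(t,s)\mapsto D(tM+sSG_B)$. Then
$$at+bs\le D(tM+sSG_B)\quad\text{for all }t,s,\qquad a+b>\alpha D(Z).\tag{5.2}$$
Since $a\le D(M)\le D(Z)$, we have $b>0$ and $S\ne0$.

Recall that the Kolmogorov distance is the sup distance between distribution functions.

**Lemma 5.1.** *There is $\delta>0$, depending only on $B$, such that every $Y$ of mean zero within Kolmogorov distance $3\delta$ of $G$ satisfies $Y\ge_{\rm cx}G_B$.*

*Proof.* For $|t|\le B$,
$$\mathbb E(Y-t)_+\ge\int_t^{B+1}\Pr\{Y>s\}\,ds\ge\mathbb E(G_B-t)_++\int_B^{B+1}\Pr\{G>s\}\,ds-3\delta(2B+1).$$
For small $\delta$ this is at least $\mathbb E(G_B-t)_+$. For $|t|>B$, use Jensen's inequality. □

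### 5.2 Subspaces of symmetric tensors

A *flattening* of a tensor of order $j$ is the matrix obtained by splitting its indices into groups of sizes $s$ and $j-s$, where $0<s<j$.

**Lemma 5.2.** *Fix $J\ge2$ and $0<\eta<1$. In time $2^{\tilde O(\sqrt N)}$ one can construct subspaces $V_j\subseteq\mathrm{Sym}^j(\mathbb R^d)$, $2\le j\le J$, with the following properties.*

1. *If the formula is satisfiable, some unit $x$ satisfies $\mathrm{dist}(x^{\otimes j},V_j)\le\eta$ for all $j$.*
2. *Otherwise every flattening of every $f\in V_j$ has operator norm at most $2\eta\|f\|$.*

*Proof.* The protocol of Aaronson et al. [1], combined with Harrow and Montanaro [15, Lemmas 6 and 7], gives the following for any fixed $\eta_0>0$. In time $2^{\tilde O(\sqrt N)}$ one computes a matrix $0\preceq H_0\preceq I$ on $\mathbb C^{d_0}\otimes\mathbb C^{d_0}$. The maximum of $\psi^*H_0\psi$ over unit product vectors $\psi$ is at least $1-\eta_0$ if the formula is satisfiable, and at most $\eta_0$ otherwise. We take $\eta_0=\eta^4/2$.

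Identify $\mathbb R^d$ with the Hermitian operators on $\mathbb C^{d_0}\otimes\mathbb C^{d_0}$ under the trace inner product. Then $\mathbb R^d\otimes\mathbb R^d$ is the space of Hermitian operators on four factors. Let $H_1$ be $H_0$ acting on the first and fourth factors, and define $H(X)=H_1XH_1$. We have $0\preceq H\preceq I$.

In the satisfiable case, the unit vector $x=\psi\psi^*$ obtained from an optimal $\psi$ satisfies
$$\langle x\otimes x,H(x\otimes x)\rangle\ge(1-\eta_0)^2\ge1-\eta^4.$$
In the other case, let $x,x'\in\mathbb R^d$ be unit vectors. Their squares as operators are density matrices, so
$$\langle x\otimes x',H(x\otimes x')\rangle\le\mathrm{tr}\big(H_1^2(x^2\otimes x'^2)\big)\le\eta_0\le\eta^2.\tag{5.3}$$

Restrict the quadratic form of $(I-H)\otimes I$ to $\mathrm{Sym}^j(\mathbb R^d)$. Let $V_j$ be the span of its eigenvectors with eigenvalue at most $\eta^2$. In the satisfiable case, $\eta^2\,\mathrm{dist}(x^{\otimes j},V_j)^2\le\eta^4$, which is property 1.

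For property 2, take a unit $f\in V_j$ and unit tensors $P,Q$ of orders $s$ and $j-s$. Let $H$ act on one index of $P$ and one of $Q$. By the symmetry of $f$, we have $\|(I-H)f\|\le\eta$. Summing (5.3) over the remaining indices gives $\|H(P\otimes Q)\|\le\eta$. Hence $|\langle f,P\otimes Q\rangle|\le2\eta$.

Since $\eta$ is arbitrary, approximate spectral decompositions suffice for the construction. □

### 5.3 Random features

**Lemma 5.3.** *Fix $0<\zeta<1$. In time $2^{\tilde O(\sqrt N)}$ one can construct a Euclidean space $V$ and, for each cell $\ell$, a sampler for a random linear form $X_\ell$ on $V$ with*
$$\mathbb EX_\ell(f)=0,\qquad \mathbb EX_\ell(f)^2=s_\ell^2\|f\|^2,$$
*such that the following hold.*

1. *If the formula is satisfiable, there is an $f$ with $\|f\|\ge1-\zeta$ such that each $X_\ell(f)$ is within $\zeta s_\ell$ in $L^2$ of a uniformly random entry of $z_\ell$.*
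2. *Otherwise $X_\ell(f)$ is within Kolmogorov distance $\delta$ of $N(0,s_\ell^2\|f\|^2)$ for every $\ell$ and $f$.*

*Proof.* Let $\Gamma$ be a standard normal vector in a Euclidean space. Let $I_j$ be the linear isometry from symmetric tensors of order $j$ into $L^2$ given by
$$I_j(h^{\otimes j})=\mathrm{He}_j(\langle h,\Gamma\rangle)/\sqrt{j!}\qquad(\|h\|=1),$$
where $\mathrm{He}_j$ is the monic Hermite polynomial. The ranges of the $I_j$ are orthogonal and span $L^2$.

For a standard normal $g\in\mathbb R^q$ and a zero-sum vector $z$, let $F_z(g)$ be the entry of $z$ at the index where $|g_i|$ is largest. This function is even and has mean zero, so its Hermite expansion begins in degree $2$.

The squared norm of its part of degree $j$ is a permutation-invariant quadratic form in $z$. It therefore equals $\theta_j^2\|z\|^2/q$, where $\theta_j\ge0$ is independent of $z$ and $\sum_j\theta_j^2=1$. This is what allows one $f$ to serve all cells. We can write
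$$F_{z_\ell}=\sum_{j\ge2}\theta_jI_j(K_{\ell j}),\qquad K_{\ell j}\in\mathrm{Sym}^j(\mathbb R^q),\quad \|K_{\ell j}\|=s_\ell.$$

Choose $J$ with $\sum_{j>J}\theta_j^2\le\zeta^2/2$. Apply Lemma 5.2 with a small $\eta\le\zeta/2$, and set $V=\bigoplus_{j=2}^JV_j$. Let $\Gamma$ be a standard normal $q\times d$ matrix, and define
$$X_\ell(f)=\sum_{j=2}^JI_j(K_{\ell j}\otimes f_j).$$
The mean and variance are as stated.

In the satisfiable case, let $f_j$ be the projection of $\theta_jx^{\otimes j}$ onto $V_j$. The variable $I_j(K_{\ell j}\otimes x^{\otimes j})$ equals $I_j(K_{\ell j})$ evaluated at $g=\Gamma x$. Hence
$$\mathbb E\big(X_\ell(f)-F_{z_\ell}(\Gamma x)\big)^2\le s_\ell^2(\eta^2+\zeta^2/2)\le s_\ell^2\zeta^2,\qquad \|f\|^2\ge1-\zeta^2.$$

For the other case we use the theorems of Nualart and Peccati [22] and Peccati and Tudor [23]. Consider a sequence of tuples $(h_2,\dots,h_J)$ of symmetric tensors whose norms converge. Suppose that $\|P^\top P\|_F\to0$ for every flattening $P$ of every $h_j$. Then the variables $I_j(h_j)$ converge jointly to independent normal variables with the limiting variances.

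We may assume that $s_\ell>0$ and $\|f\|=1$. A flattening $P$ of $K_{\ell j}\otimes f_j$ is the tensor product of flattenings of its two factors. Thus
$$\|P^\top P\|_F\le\|P\|_{\rm op}\|P\|_F\le2\eta s_\ell^2.$$
If property 2 failed along a sequence $\eta\to0$, a subsequence on which all $\|f_j\|$ converge would contradict the quoted result. So property 2 holds for some constant $\eta$ independent of $d$. □

### 5.4 Construction of the samples

Lemma 5.3 gives only an $L^2$ approximation, whereas $D$ may be sensitive to a single outlier. We remove the outliers by adding features that are pure noise. The underlying conversion from $\ell_2$ to $\ell_\infty$ is that of Kashin representations [21].

*Proof of Theorem 5.1.* We choose small positive constants in the order $\tau,\beta,\zeta$.

Take $m_0$ samples in each cell, where $q$ divides $m_0$, so that $m=2qm_0$. Put $n_1=\lceil\beta m\rceil$, and choose $m$ of order $(\dim V+N)/\beta$ with $n_1\ge\dim V$. For a sample $i$ in cell $\ell$, independently draw a copy $X^{(i)}$ of $X_\ell$ and a standard normal $\xi_i\in\mathbb R^{n_1}$. Put
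$$Y_i(f,v)=X^{(i)}(f)+\xi_i^\top v,$$
and let $\tilde Y_i$ be $Y_i$ minus its average over the cell.

Write the weight vector as $w=(f,\tau t,\tau v)\in V\times\mathbb R\times\mathbb R^{n_1}$. Define the instance by
$$\tilde x_i^\top w=t\mu_\ell+\tilde Y_i(f,v),\qquad c^\top w=at,\qquad x_i=\tilde x_i+y_ic/2,\qquad r=b.$$
If $M=0$, then $a=0$ and we omit the coordinate $t$.

*The unsatisfiable case.* Let $\sigma_\ell^2=s_\ell^2\|f\|^2+\|v\|^2$. By Lemma 5.3, the law of $Y_i(f,v)$ is within Kolmogorov distance $\delta$ of $N(0,\sigma_\ell^2)$.

By the VC bound [29, Section 8.3], the expected largest error of the empirical measure of a cell over all halfspaces is $O(\sqrt{n_1/m_0})$. Let $\bar Y_\ell$ be the cell average. A variance computation gives
$$\mathbb E\sup_{\sigma_\ell>0}\bar Y_\ell(f,v)^2/\sigma_\ell^2\le2n_1/m_0.$$
Now $n_1/m_0=O(q\beta)$. For small $\beta$, with probability at least $0.9$, the empirical law of $\tilde Y_i/\sigma_\ell$ in cell $\ell$ is therefore within $3\delta$ of $G$, simultaneously for all $\ell,f,v$ with $\sigma_\ell>0$. When $\sigma_\ell=0$, the variables $\tilde Y_i$ of that cell vanish.

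Lemma 5.1, applied in each cell, gives
$$Z(w)\ge_{\rm cx}tM+\sqrt{\|f\|^2S^2+\|v\|^2}\;G_B\qquad\text{for all }w.$$
The right side dominates $tM+\|f\|SG_B$. By conditioning on the cell or on $G$, it also dominates each of $tM$, $\|v\|G_B$ and $\|f\|(\mathbb ES)G_B$. Hence, by (5.2) and the positivity of $D$,
$$D(Z(w))\ge at+b\|f\|,\qquad D(Z(w))\ge c_0(\|f\|+|t|+\|v\|),\tag{5.4}$$
where $c_0>0$ depends only on $D$ and the witness. Since $\|w\|\le\|f\|+\tau(|t|+\|v\|)$, we obtain
$$\kappa^*\le1+b\tau/c_0.\tag{5.5}$$

*The satisfiable case.* Take $f$ from Lemma 5.3. Each $X^{(i)}(f)$ is close in $L^2$ to a uniformly random entry of $z_\ell$, and these entries are independent over $i$. With probability $1-o(1)$, changing $o(m)$ of them gives a vector $z^*\in\mathbb R^m$ whose restriction to cell $\ell$ consists of exactly $m_0/q$ copies of $z_\ell$, in some order. By Markov's inequality, with probability at least $0.95$ the errors $e_i=z_i^*-X^{(i)}(f)$ satisfy $\|e\|=O(\zeta\sqrt m)$.

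The vectors $(\xi_i^\top v)_{i\le m}$ form a uniformly random subspace $E\subseteq\mathbb R^m$ of dimension $n_1\ge\beta m$. Kashin's theorem [19] states that, with probability $1-o(1)$, every $y\perp E$ satisfies $\|y\|\le C_\beta\|y\|_1/\sqrt m$, where $C_\beta$ depends only on $\beta$. By duality,
$$\min_{e'\in E}\|e-e'\|_\infty=\max_{y\perp E,\ \|y\|_1\le1}y^\top e=O(C_\beta\zeta).$$
Thus some $v$ satisfies $|Y_i(f,v)-z_i^*|=O(C_\beta\zeta)$ for all $i$. Centering within the cells at most doubles this error. With $t=1$, Lemma 2.1(1) gives
$$D(Z(w))\le D(Z)+O(C_\beta\zeta),\qquad c^\top w=a,\qquad \|w\|\ge1-\zeta.\tag{5.6}$$
Therefore
$$\kappa^*\ge\frac{a+b(1-\zeta)}{D(Z)+O(C_\beta\zeta)}.$$
By (5.2), for small $\tau$ and $\zeta$ this exceeds $\alpha$ times the bound (5.5).

*Precision and running time.* By (5.4) and (5.6), we may replace $a$ and $b$ by sufficiently close rational constants. The tensors $K_{\ell j}$ come from fixed Gaussian integrals, so the data can be generated to any inverse polynomial accuracy in polynomial time. This changes $c^\top w$ and $D(Z(w))$ by $o(1)\|w\|$, which preserves the gap. If the resulting $A$ is singular, we answer "satisfiable", as (5.4) permits.

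The instance has size $2^{\tilde O(\sqrt N)}$. A polynomial-time approximation within $\alpha$, with its success probability amplified by taking medians, would thus decide 3-SAT with bounded error in time $2^{\tilde O(\sqrt N)}$. □

The three theorems give the following dichotomy, which also covers the margin problem in its original form.

**Corollary 5.2.** *Assume randomized ETH, and let $D$ be a deviation that can be evaluated in polynomial time. Problem (2.2) has a randomized polynomial-time approximation scheme if and only if $D$ is a function of the class variances. For every other $D$, there is a fixed relative error within which the optimal value of (2.1) cannot be computed in randomized polynomial time.*

*Proof.* The first statement combines Theorems 3.1, 4.1 and 5.1.

For the second, use the construction above with $\alpha=1$ and a rational $\kappa=1+O(\tau)$ exceeding the bound (5.5). In the unsatisfiable case, the optimal margin is at most $-b$. In the satisfiable case, (5.6) and $a\le D(Z)$ show that it is at least $a-D(Z)-O(\tau+C_\beta\zeta)$. By (5.2), $a-D(Z)>-b$, so the two bounds are separated by a constant. □

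## 6 Thresholds for Specific Models

Call $D$ a *hull model* if
$$D(Z)\le C\big(\operatorname{ess\,sup}(-Z_+)+\operatorname{ess\,sup}Z_-\big)$$
for a constant $C$. This holds when the uncertainty set of each class stays inside a fixed dilate, about the mean, of the convex hull of that class. Examples are the extended hard margin SVM of [16, Section 3] and the extended $\nu$-SVM. For classes of equal size, the latter has $D(Z)=(\Lambda_{-Z_+}(\nu)+\Lambda_{Z_-}(\nu))/\nu$, where $0<\nu<1$.

Table 1: Approximation thresholds for (2.2).

| Model | $\gamma(D)$ |
|---|---|
| Extended FDA, extended minimax probability machine | $1$ |
| $\sum_\pm\big(\lVert Z_\pm\rVert_2+\lambda\lVert Z_\pm\rVert_1\big)$, $\lambda\ge0$ | $1+\lambda\sqrt{2/\pi}$ |
| $\sum_\pm\lVert Z_\pm\rVert_p$, $2\le p<\infty$ | $\lVert G\rVert_p$ |
| $\sum_\pm\lVert Z_\pm\rVert_p$, $1\le p<2$ | $\infty$ |
| Every hull model | $\infty$ |

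**Proposition 6.1.** *The Gaussian constants of these models are as listed in Table 1.*

*Proof.* The first row follows from Theorem 3.1.

Let $Z_-=0$, and let $Z_+$ have mean zero and values $-h$ and $1/h$. Its variance is $1$, and $\|Z_+\|_p\to0$ as $h\to0$ for $p<2$. With the trivial partition, $M+SG_B=(G_B,0)$. This proves the last two rows and the lower bound in the second. The upper bound in the second row follows from the componentwise relations
$$\|M+SG\|_2=\|Z\|_2,\qquad \|M+SG\|_1\le\|Z\|_1+\sqrt{2/\pi}\,\|Z\|_2.$$

In the third row, a random sign gives the lower bound. For the upper bound, the sharp Khintchine inequality [14] states that every weighted sum $Y$ of independent signs satisfies $\|Y\|_p\le\|G\|_p\|Y\|_2$ for $p\ge2$. By symmetry and the central limit theorem,
$$\mathbb E|\mu+sG|^p\le\|G\|_p^p\,(\mu^2+s^2)^{p/2}.$$
On a cell with mean $\mu$ and standard deviation $s$, Jensen's inequality bounds $(\mu^2+s^2)^{p/2}$ by the conditional $p$th absolute moment. Averaging over the cells completes the proof. □

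The third row recovers the constant of [9, 13]. The second shows that adding any positive multiple of the absolute deviation to the standard deviation already rules out an approximation scheme.

The witnesses for the last row have $M=0$, so the hard instances have $c=0$, and the optimal value of (2.1) equals $-\kappa r/\kappa^*$. Under randomized ETH, the optimal negative margin of a hull model therefore cannot be approximated within any constant factor.
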